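# Asymptotic Insensitivity of the Homogeneous and Hybrid SQ(2) Schemes in Processor Sharing Systems with Uniform, Low-Order Erlang and Related Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study large systems of processor sharing servers in which each job joins the less occupied of two sampled servers. The equilibrium occupancies are known to become insensitive to the job size distribution if the servers become independent. We prove both properties for a class of job sizes that contains every law whose hazard rate is at least half the reciprocal of its mean, every gamma law with shape in $[1/2,3]$, and every sum of at most three independent exponentials. The uniform law on $[0,a]$ and the Erlang laws of orders two and three belong to this class. The result holds for identical servers at every load below one. For heterogeneous servers it holds under the hybrid scheme of Mukhopadhyay and Mazumdar, throughout the maximal stability region. For uniform sampling from a heterogeneous pool we obtain the same conclusion at each load below the limiting stability threshold, under a stronger lower bound on the hazard rate that depends on the system parameters. The proofs rest on an entropy inequality obtained by reversing a busy period.

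## I. Introduction

A dispatcher in a large server farm must place each job quickly and with little information about the servers. A common solution is to sample two servers and choose the one with fewer jobs. This is the SQ(2) scheme. Job size distributions are seldom known accurately, so it matters whether the performance of the scheme depends on them only through the mean. A single processor sharing (PS) server with Poisson input has this property, which is called insensitivity [1]. Whether a large PS system under SQ(2) inherits it is a long-standing question.

For identical servers with load $\rho<1$ and exponential job sizes, the equilibrium fraction of servers with at least $k$ jobs tends to $\rho^{2^k-1}$ [2], [3], and any fixed set of servers becomes independent [4]. Mukhopadhyay and Mazumdar [5] extended this analysis to PS servers of different speeds. They found that uniform sampling can shrink the stability region, and proposed a hybrid scheme that restores it. For non-exponential sizes they derived insensitivity under the *assumption* that the servers are asymptotically independent in equilibrium. They noted that this assumption was unproved even for identical servers.

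The assumption is the ansatz of Bramson, Lu and Prabhakar [6]. In [7] those authors proved it for first-come first-served servers with decreasing hazard rates, and for sufficiently small loads under a second moment condition. For PS servers, Vasantam, Mukhopadhyay and Mazumdar [8] derived the mean field for general sizes and showed that its fixed point is insensitive. This does not show that the equilibria converge to that point. The preprint [9] announces the equilibrium statement for general sizes, starting from correlation bounds at a fixed time. Those bounds grow exponentially with time, so they do not by themselves justify exchanging the two limits.

The closest earlier result is due to Kielanski and Van Houdt [10], who treat the general question as open. They proved asymptotic insensitivity for identical PS servers and hyperexponential sizes of order two, by a monotonicity argument. Such laws have decreasing hazard rates. We know of no earlier proof, valid at all loads, for any law with a strictly increasing hazard rate.

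In this paper we remove the independence assumption of [5] in the following cases. The mean job size is $1/\mu$.

1. For identical servers at every load below one, and for the hybrid scheme on its whole stability region, we treat every law with hazard rate at least $\mu/2$. The hazard rate need not be monotone and the law may have atoms. We also treat a family of laws with two or three stages, including the Erlang laws of these orders (Propositions 3 and 5).
2. For uniform sampling from a heterogeneous pool, at each load in the region treated in [5], we treat every law with hazard rate at least $\kappa_0\mu$. Here $\kappa_0<1$ depends on the load and the server parameters (Proposition 4).

In each case the mean sojourn time also converges. Our class of laws overlaps that of [10], and neither contains the other.

The technique has two parts. Routing that is *balanced* is exactly insensitive [11], [12]. We first prove a quantitative form of this fact: the failure of detailed balance is bounded by a relative entropy between the actual routing and any balanced routing. We then construct a balanced routing for which, with identical servers, this relative entropy is at most half of the failure of detailed balance. The two bounds are compatible only at the mean field fixed point. Relative entropy has been used before as a Lyapunov function for PS fluid models [13] and for mean field systems [14].

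Section II describes the model. Section III contains the analysis, with the longer proofs deferred to the Appendix. Section IV gives examples and Section V concludes.

## II. System Model

There are $N$ PS servers. For $j\in\mathcal J=\{1,\dots,M\}$, a fraction $\gamma_j>0$ of them have capacity $C_j>0$ and form class $j$. We let $N\to\infty$ through values for which each $N\gamma_j$ is an integer, at least two. Server $i$ has capacity $C_{(i)}$ and holds $Q_i$ jobs, each served at rate $C_{(i)}/Q_i$. Jobs arrive in a Poisson stream of rate $N\lambda>0$. Their sizes are independent copies of a positive variable $S$ with mean $1/\mu$.

We call the system *stable* if its busy period, which lasts until all servers are empty, has finite mean. The system is then regenerative. We write $\pi$ for the equilibrium law of $\mathbf Q=(Q_1,\dots,Q_N)$.

### A. The SQ(2) scheme

Each job samples two distinct servers uniformly and joins the one with fewer jobs. A fair coin settles ties. The limiting stability threshold found in [5] is

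$$\lambda_\infty=\mu\min_{\emptyset\ne\mathcal I\subseteq\mathcal J}\frac{\sum_{j\in\mathcal I}\gamma_jC_j}{\big(\sum_{j\in\mathcal I}\gamma_j\big)^2}.$$

### B. The hybrid SQ(2) scheme

Each job selects class $j$ with probability $p_j$ and applies SQ(2) within that class. The load of class $j$ is $\rho_j=p_j\lambda/(\gamma_j\mu C_j)$. All these loads can be made smaller than one exactly when $\lambda<\mu\sum_j\gamma_jC_j$.

### C. Job sizes

We call $S$ *staged* if

$$S=E_1+\dots+E_{m-1}+\min(E_m,Y),\tag{1}$$

where $E_l$ is exponential with rate $\beta_l$, the variable $Y\in(0,\infty]$ is arbitrary, and all are independent. The $m$ summands are the stages of the job. Put

$$q_l=1\ \ (l<m),\qquad q_m=\mathbb P(E_m<Y),\qquad w_l=\mu q_l/\beta_l .$$

Stage $l$ has mean $q_l/\beta_l$, so $\sum_l w_l=1$.

We say that $S$ has *hazard rate at least $\beta$* if $e^{\beta x}\mathbb P(S>x)$ is non-increasing. This function is then the tail of some $Y$, so (1) holds with $m=1$, $\beta_1=\beta$ and $q_1=\beta/\mu$.

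For $s,t\ge0$ let

$$D(s\|t)=s\log(s/t)-s+t,$$

with $D(0\|t)=t$ and $D(s\|0)=\infty$ for $s>0$. This function is non-negative, convex and homogeneous of degree one. It satisfies

$$D(s\|t)=\sup_{\theta\in\mathbb R}\{s\theta-t(e^\theta-1)\},\qquad D(s\|t+\delta)\le D(s\|t)+\delta\quad(\delta>0).\tag{2}$$

A staged law *admits the index* $\kappa>0$ if

$$\sum_{l=1}^m q_lD(r_{l-1}\|r_l)\ \ge\ \kappa\, D\Big(r_0\,\Big\|\sum_{l=1}^m w_lr_l\Big)\quad\text{for all }r_0,\dots,r_m\ge0.\tag{3}$$

Let $\mathcal G$ be the class of staged laws that admit the index $1/2$.

**Lemma 1.**

i) *A law with hazard rate at least $\kappa\mu$ admits the index $\kappa$. In particular, it lies in $\mathcal G$ if $\kappa\ge1/2$.*

ii) *A law of the form (1) with $m\in\{2,3\}$ and $\beta_1\le\dots\le\beta_m$ lies in $\mathcal G$.*

*Proof:* See Appendix A. ∎

## III. Analysis

We first establish an inequality for finite systems and pass to the limit in it. We then apply it to each scheme.

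### A. An entropy inequality for finite systems

In this subsection the routing may be any rule based on occupancies. When $\mathbf Q=\mathbf n$, jobs join server $i$ at rate $\ell_i(\mathbf n)$, where $\sum_i\ell_i(\mathbf n)=N\lambda$. Let $\mathbf e_i$ be the $i$th unit vector. Rates $\psi_i(\mathbf n)$ are *balanced* if

$$\psi_i(\mathbf n)=\Phi(\mathbf n+\mathbf e_i)/\Phi(\mathbf n)$$

for some positive function $\Phi$. Their sum over $i$ need not be constant.

**Proposition 1.** *Suppose that the system is stable and that the job sizes admit the index $\kappa$. Let $\psi_i$ be balanced rates that are bounded above and bounded away from zero. Then*

$$\kappa\sum_{\mathbf n,i}D\big(\pi(\mathbf n)\ell_i(\mathbf n)\,\big\|\,\pi(\mathbf n+\mathbf e_i)\mu C_{(i)}\big)\ \le\ \sum_{\mathbf n,i}\pi(\mathbf n)\,D\big(\ell_i(\mathbf n)\|\psi_i(\mathbf n)\big).\tag{4}$$

*Proof:* See Appendix B. ∎

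**Remark 1.** If one can take $\psi=\ell$, then (4) gives the detailed balance equations, and with them the classical insensitivity of balanced routing.

### B. Mean field analysis

Consider the SQ(2) scheme. Let $\bar{\mathcal U}$ be the set of sequences $1=g_0\ge g_1\ge\dots\ge0$. It is compact in the product topology. Let $\mathbf u_N\in\bar{\mathcal U}^M$ be the random vector whose $(j,k)$ entry is the equilibrium fraction of class $j$ servers with at least $k$ jobs.

For $\mathbf u=(u^{(j)}_k)\in\bar{\mathcal U}^M$ and $k\ge0$ define

$$u_k=\sum_j\gamma_ju_k^{(j)},\qquad y^{(j)}_k=u^{(j)}_k-u^{(j)}_{k+1},\qquad\lambda_k(\mathbf u)=\lambda(u_k+u_{k+1}),$$

$$a_k^{(j)}=\gamma_jy_k^{(j)}\lambda_k(\mathbf u),\qquad c_k^{(j)}=\gamma_j\mu C_jy^{(j)}_{k+1},\qquad K(\mathbf u)=\sum_{j,k}D\big(a_k^{(j)}\|c_k^{(j)}\big).$$

For exponential sizes the mean field of [5] is $\dot{\mathbf u}=\mathbf h(\mathbf u)$, where

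$$h_0^{(j)}=0,\qquad \gamma_jh^{(j)}_{k+1}=a_k^{(j)}-c_k^{(j)}.$$

When the empirical tails equal $\mathbf u$, a server with $k$ jobs receives arrivals at rate

$$\frac{\lambda(Nu_k+Nu_{k+1}-1)}{N-1}=\lambda_k(\mathbf u)+O(1/N).\tag{5}$$

Call a family of continuous functions $\varphi_k^{(j)}$ on $\bar{\mathcal U}^M$ *admissible* if it has the following two properties.

- It is bounded above and away from zero, uniformly in $k$.
- For each $N$ there are balanced rates whose value at a class $j$ server with $k$ jobs is $\varphi^{(j)}_k(\mathbf u)+o(1)$, uniformly over states and servers.

Products of admissible families are admissible. We shall use the following four families. Each is verified by computing $\Phi(\mathbf n+\mathbf e_i)/\Phi(\mathbf n)$.

- **(F1)** For $M=1$, the family $f(u_{k+1})$, with $f$ continuous and positive on $[0,1]$. Take $\Phi=\prod_{k\ge1}\prod_{s=1}^{Nu_k}f(s/N)$.
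- **(F2)** Constants $\varphi_k^{(j)}$ that are bounded above and away from zero. Take $\Phi=\prod_{j,k}(\varphi_k^{(j)})^{N\gamma_ju^{(j)}_{k+1}}$.
- **(F3)** The family $(y^{(j)}_{k+1}+\delta)/(y_k^{(j)}+\delta)$, with $\delta>0$. Take $\Phi=\prod_{j,k}\prod_{s=1}^{N\gamma_jy^{(j)}_k}\big(\delta+s/(N\gamma_j)\big)$.
- **(F4)** The family $\exp\big(\gamma_j^{-1}\partial U/\partial u^{(j)}_{k+1}\big)$, with $U$ a $C^1$ function of finitely many coordinates. Take $\Phi=e^{NU}$.

**Proposition 2.** *Suppose that the job sizes admit the index $\kappa$, that the system is stable for all $N$, and that $\sup_N\mathbb E[N^{-1}\sum_iQ_i]<\infty$. Let the random vector $\mathbf u$ be a weak limit point of $\mathbf u_N$. Then $u_k\to0$ almost surely, and for every admissible family,*

$$\kappa\,\mathbb EK(\mathbf u)\le\mathbb E\sum_{j,k}\gamma_jy_k^{(j)}D\big(\lambda_k(\mathbf u)\|\varphi_k^{(j)}(\mathbf u)\big)<\infty.\tag{6}$$

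*Proof:* The expected fraction of servers with at least $L$ jobs is $O(1/L)$, uniformly in $N$. This gives the first claim.

Divide (4) by $N$ and follow the convergent subsequence. On the right side each server contributes a bounded amount, so the servers with at least $L$ jobs contribute $O(1/L)$. By (5) and admissibility, the right side converges to the middle expression in (6), which is finite.

For the left side, fix $L$ and $\delta>0$ and put

$$\theta_k^{(j)}(\mathbf u)=\mathbf 1\{k\le L\}\log\frac{a_k^{(j)}+\delta}{c_k^{(j)}+\delta}.$$

Bound the $(\mathbf n,i)$ term below by (2), using $\theta^{(j)}_{n_i}$ evaluated at the empirical tails of $\mathbf n$, where $j$ is the class of server $i$. These functions are uniformly continuous, and one job changes the tails by $O(1/N)$. The lower limit of the left side is therefore at least

$$\kappa\,\mathbb E\sum_j\sum_{k\le L}\Big[a_k^{(j)}\theta_k^{(j)}-c_k^{(j)}\big(e^{\theta_k^{(j)}}-1\big)\Big].$$

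Each bracket is non-negative, because $\theta_k^{(j)}$ lies between $0$ and the (possibly infinite) maximizer in (2). It tends to $D(a_k^{(j)}\|c_k^{(j)})$ as $\delta\to0$. Apply Fatou's lemma and then let $L\to\infty$. ∎

We say that a scheme *has the equilibrium limit* $\mathbf P\in\bar{\mathcal U}^M$ if the following statements hold.

- (a) The system is stable for every $N$, and $\mathbf u_N\to\mathbf P$ in probability.
- (b) The equilibrium occupancies of any fixed number of servers from each class converge jointly to independent variables. For class $j$ the limiting tail is $(P_k^{(j)})_{k\ge0}$.
- (c) The equilibrium mean sojourn time converges to $\lambda^{-1}\sum_j\sum_{k\ge1}\gamma_jP_k^{(j)}$.

**Remark 2.** Servers of one class are exchangeable, so a fixed set of them is distributed as a sample without replacement from that class. Hence (a) implies (b). By Little's law, (a) also implies (c) whenever the occupancies are uniformly integrable over $N$.

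### C. The SQ(2) scheme

*1) Identical servers.* Let $M=1$ and $\rho=\lambda/(\mu C_1)$. We need a moment bound and a deterministic inequality.

**Lemma 2.** *If $\rho<1$ and the job sizes are staged, then the system is stable for every $N$, and $\sup_N\mathbb EQ_1^{\nu}<\infty$ for some $\nu>1$.*

*Proof:* See Appendix C. ∎

**Lemma 3.** *Let $(x_k)_{k\ge0}$ and $(z_k)_{k\ge0}$ be non-increasing sequences with limit zero. Put $s_k=x_k-x_{k+1}$ and $t_k=z_k-z_{k+1}$. Then*

$$\frac12\sum_kD\big(x_k^2-x_{k+1}^2\,\|\,z_k^2-z_{k+1}^2\big)\ \ge\ \sum_ks_kD\big(x_k+x_{k+1}\,\|\,z_k+x_{k+1}\big)+\mathcal R,\tag{7}$$

*where*

$$\mathcal R=\frac{(x_0-z_0)^2}{2}+\sum_{k:\,x_{k+1}>0}\frac{x_{k+1}(s_k-t_k)^2}{t_k+2x_{k+1}}.$$

*Proof:* We may assume that the left side is finite. Fix $k$ and write $x,x',z,z',s,t$ for $x_k,x_{k+1},z_k,z_{k+1},s_k,t_k$. Put

$$T=\tfrac12D\big(s(x+x')\,\|\,t(z+z')\big)-sD(x+x'\|z+x')-\tfrac12(x-z)^2+\tfrac12(x'-z')^2 .$$

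We claim that

$$T\ge\frac{x'(s-t)^2}{t+2x'},\tag{8}$$

where the fraction is read as zero if $x'=0$.

If $s=0$, then $T=x't$ and (8) holds. If $s>0$, then finiteness forces $t>0$. Expanding, and using $x+x'=s+2x'$, we get

$$T=\frac{s(s+2x')}{2}\log\frac{s\,(z+x')^2}{t\,(z+z')(s+2x')}+x'(t-s).$$

The numbers $z+z'$ and $t+2x'$ have arithmetic mean $z+x'$, so $(z+x')^2\ge(z+z')(t+2x')$. The logarithm is therefore at least

$$\log\frac{s(t+2x')}{t(s+2x')}\ \ge\ 1-\frac{t(s+2x')}{s(t+2x')}=\frac{2x'(s-t)}{s(t+2x')}.$$

Hence

$$T\ge x'(s-t)\Big(\frac{s+2x'}{t+2x'}-1\Big),$$

which is (8). Now sum (8) over $k$. The squares telescope, and (7) follows. ∎

The next proposition is our main result.

**Proposition 3.** *Let the servers be identical, let $0<\rho<1$, and let the job size law lie in $\mathcal G$. Then the SQ(2) scheme has the equilibrium limit*

$$P_k=\rho^{2^k-1},\qquad k\ge0.$$

*Proof:* Choose units with $\mu=C_1=1$, so that $\lambda=\rho$. By Lemma 2, Proposition 2 applies with $\kappa=1/2$ to any weak limit point $\mathbf u$. Set

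$$x_k=\rho u_k,\qquad z_k=\sqrt{x_{k+1}}.$$

Both sequences decrease to zero almost surely, and

$$\lambda_k=x_k+x_{k+1},\qquad\rho y_k=s_k,\qquad\rho a_k=x_k^2-x_{k+1}^2,\qquad\rho c_k=z_k^2-z_{k+1}^2.$$

The family $\varphi_k=z_k+x_{k+1}+\delta$ is a function of $u_{k+1}$ alone, so it is admissible by (F1). Insert it in (6), use the second part of (2), and let $\delta\to0$. This gives

$$\frac\rho2\,\mathbb EK(\mathbf u)\le\mathbb E\sum_ks_kD\big(x_k+x_{k+1}\|z_k+x_{k+1}\big).$$

The left side of (7) equals $\rho K(\mathbf u)/2$, and $\mathbb EK(\mathbf u)$ is finite by (6). Taking expectations in (7) therefore shows that $\mathcal R=0$ almost surely.

It follows that $z_0=x_0=\rho$, and that $s_k=t_k$ whenever $x_{k+1}>0$. Suppose that $z_k=x_k>0$. Then $x_{k+1}=z_k^2>0$, so $s_k=t_k$, and hence $z_{k+1}=x_{k+1}>0$. By induction $x_{k+1}=x_k^2$ for all $k$, which means that $u_k=\rho^{2^k-1}$.

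Every limit point is thus the constant $\mathbf P$, and compactness gives (a). Lemma 2 and Remark 2 give (b) and (c). ∎

**Remark 3.** The true arrival rate at level $k$ is $x_k+x_{k+1}$. The proof replaces $x_k$ by $\sqrt{x_{k+1}}$. This makes the rates balanced and leaves them unchanged at the fixed point, whatever the load. That is why the constant $1/2$ does not deteriorate as $\rho\to1$.

*2) Heterogeneous servers.* We use the following result of [5, Propositions 1–3 and 5]. Suppose that the sizes are exponential and $\lambda<\lambda_\infty$. Then the system is stable for all $N$, the field $\mathbf h$ has a unique zero $\mathbf P\in\bar{\mathcal U}^M$ with summable entries, and $\mathbf u_N\to\mathbf P$ in probability. With $P_k=\sum_j\gamma_jP_k^{(j)}$, this zero satisfies

$$\sum_j\gamma_j\mu C_jP^{(j)}_{k+1}=\lambda P_k^2,\qquad k\ge0.\tag{9}$$

**Proposition 4.** *Let $0<\lambda<\lambda_\infty$. There is $\kappa_0<1$, depending only on $\lambda$, $\mu$ and $(\gamma_j,C_j)_{j\in\mathcal J}$, with the following property. For every job size law with mean $1/\mu$ and hazard rate at least $\kappa_0\mu$, the SQ(2) scheme has the equilibrium limit $\mathbf P$.*

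*Proof:* See Appendix D. ∎

### D. The hybrid SQ(2) scheme

Under the hybrid scheme the whole class $\mathcal G$ is allowed, whatever the capacities.

**Proposition 5.** *Let the job size law lie in $\mathcal G$, and let $\rho_j<1$ for every $j$. Then the hybrid scheme has the equilibrium limit given by $P_k^{(j)}=\rho_j^{2^k-1}$ for $k\ge1$. In particular, the mean sojourn time converges to*

$$\bar T=\frac1\lambda\sum_j\gamma_j\sum_{k\ge1}\rho_j^{2^k-1}.\tag{10}$$

*Proof:* By Poisson splitting, the classes are independent SQ(2) systems of identical servers. A class with $p_j=0$ stays empty. Proposition 3 applies to each of the others. Each class is empty with positive limiting probability, so by independence the whole system is too, and it is stable. ∎

**Remark 4.** The probabilities $p_j$ that minimize (10) were computed in [5] for every $\lambda<\mu\sum_j\gamma_jC_j$. By Proposition 5, this one choice minimizes the limiting mean sojourn time of the hybrid scheme for all laws in $\mathcal G$ with mean $1/\mu$.

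## IV. Numerical Examples

Table I lists members of $\mathcal G$. For the gamma laws we use the fact that a gamma variable with rate $\beta$ and shape at most one has hazard rate at least $\beta$. A gamma variable with shape $\alpha\in(1,3]$ is the sum of such a variable and $\lceil\alpha\rceil-1$ independent exponentials of rate $\beta$.

**Table I. Job size laws covered by Propositions 3 and 5**

| Law | Reason |
|---|---|
| Uniform on $[0,a]$ | hazard rate at least $\mu/2$ |
| Half-normal | hazard rate at least $2\mu/\pi$ |
| Exponential capped at or above its median | Lemma 1.i), with $q_1\ge1/2$ |
| Mixture of exponentials, each of mean at most $2/\mu$ | hazard rate at least $\mu/2$ |
| Gamma with shape $\alpha\in[1/2,1]$ | hazard rate at least $\alpha\mu$ |
| Gamma with shape in $(1,3]$, including Erlang-2 and Erlang-3 | Lemma 1.ii) |
| Sum of two or three independent exponentials | Lemma 1.ii), with $Y=\infty$ |

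Take identical servers with $\mu=C_1=1$. For each of these laws, (10) gives the limiting mean sojourn times $1.266$, $1.614$, $2.614$ and $5.432$ at the loads $0.5$, $0.7$, $0.9$ and $0.99$.

## V. Conclusion

We proved asymptotic independence and insensitivity in equilibrium for job size laws in $\mathcal G$, under SQ(2) with identical PS servers and under the hybrid scheme, at all subcritical loads. For uniform sampling from a heterogeneous pool we proved the same under a stronger hazard rate bound, whose constant we did not evaluate. The conjecture for arbitrary job sizes is not settled here. In particular, our proofs do not cover constant sizes, heavy tails, or more than two sampled servers.

## Appendix

### A. Proof of Lemma 1

i) Here $m=1$, $w_1=1$ and $q_1=\kappa$, so (3) is an equality.

ii) The case $\sum_lw_lr_l=0$ is immediate. By homogeneity we may therefore take $\sum_lw_lr_l=1$. We may also assume that the left side of (3) is finite. We have $q_1=1$, and

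$$D(r_0\|r_1)-\tfrac12D(r_0\|1)=\tfrac12D(r_0\|r_1^2)-\tfrac12(r_1-1)^2 .$$

So it suffices to show that $A:=\sum_{l\ge2}q_lD(r_{l-1}\|r_l)$ is at least $(r_1-1)^2/2$.

For $2\le l\le m$ put $W_l=w_l+\dots+w_m$ and $v_l=W_l^2/q_l$. Then

$$r_1-1=\sum_{l\ge2}W_l(r_{l-1}-r_l).$$

We use the standard bound $D(s\|t)\ge 3(s-t)^2/(2s+4t)$, familiar from the proof of Pinsker's inequality [15]. With the Cauchy–Schwarz inequality it gives

$$(r_1-1)^2\le2A\sum_{l\ge2}v_l\,\frac{r_{l-1}+2r_l}{3}.$$

Set $v_1=v_{m+1}=0$. The last sum is at most $\sum_lw_lr_l=1$ provided that

$$2v_l+v_{l+1}\le3w_l,\qquad 1\le l\le m.\tag{11}$$

The ordering of the rates gives $w_m\le\mu/\beta_m\le w_{m-1}\le\dots\le w_1$. Hence $v_m=w_m\mu/\beta_m\le w_mw_{m-1}$. For $m=2$ this proves (11).

For $m=3$ we have $W_2\le\min(2/3,2w_2)$ and $w_3\le1/3$. Therefore $v_2\le4w_2/3$ and $v_3\le\min(w_2/3,w_3)$. These bounds give (11) for $l=1,2,3$. ∎

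### B. Proof of Proposition 1

Time reversal is the classical route to insensitivity [1]. A measure preserving map from arrivals to departures is also used, for a different PS model, in [16]. We give a direct proof of the version we need.

*Step 1: Flows.* Let each job receive its stages in the order $1,\dots,m$, and let $Q_{i,l}$ count the jobs in stage $l$ at server $i$. For a pair $e=(\mathbf n,i)$ put

$$r_0(e)=\pi(\mathbf n)\ell_i(\mathbf n),\qquad r_l(e)=\frac{\beta_lC_{(i)}}{q_l}\,\mathbb E\Big[\frac{Q_{i,l}}{Q_i}\,;\ \mathbf Q=\mathbf n+\mathbf e_i\Big]\quad(1\le l\le m).$$

Then

$$\sum_{l=1}^mw_lr_l(e)=\pi(\mathbf n+\mathbf e_i)\mu C_{(i)}.\tag{12}$$

Say that a job begins or ends a stage *at $e$* if it does so at server $i$ while the other jobs have occupancy vector $\mathbf n$. The stages before the last are exponential. Hence, for every $l$, jobs begin stage $l$ at $e$ at the long-run rate $r_{l-1}(e)$.

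Call stage $l$ of a job *regular* if its length equals $E_l$. This event has probability $q_l$ and is independent of the evolution up to the beginning of the stage. Regular stages $l$ therefore begin at $e$ at the long-run rate $q_lr_{l-1}(e)$.

*Step 2: The law of a busy period.* A finite busy period $\omega$ is specified by the number $n$ of its jobs, their arrival times $0=t_1<\dots<t_n$, their servers $i_1,\dots,i_n$, and their marks $(E_1,\dots,E_m,Y)$. Let $\tau$ be its length. On the set of such configurations, let $\mathfrak m$ be the product of counting measure for $n$ and the servers, Lebesgue measure for $t_2,\dots,t_n$, and the law of the marks.

Under bounded arrival rates $\psi_i$ with sum $\Psi$, the law of the busy period, restricted to finite ones, has the $\mathfrak m$-density

$$f_\psi(\omega)=\frac1{\Psi(\mathbf 0)}\prod_{p=1}^n\psi_{i_p}\big(\mathbf Q(t_p-)\big)\,\exp\Big(-\int_0^\tau\Psi(\mathbf Q(t))\,dt\Big).$$

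The actual system has the density $f_\ell$.

*Step 3: Reversal preserves $\mathfrak m$.* Define $R\omega$ as follows. Each job keeps its server and its mark, and a job that departs at time $d$ in $\omega$ arrives at time $\tau-d$. Under PS the reflected sojourn intervals give each job the same total service as before. They are therefore the sojourn intervals of $R\omega$, and $R$ is an involution.

Fix the servers and sizes of $n$ labelled jobs, and consider the map from their arrival times to their departure times. It is a bijection of $\mathbb R^n$, since reflection provides the inverse. It is affine for each ordering of the $2n$ events, so simultaneous events occur only on a null set. We show that its determinant is $\pm1$ on each full-dimensional piece.

On such a piece the map splits into blocks, one for each busy period of an individual server. Consider one block, with capacity $C$. Number its jobs in order of arrival, with sizes $S_p$, arrival times $t_p$ and departure times $d_p$. Put

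$$v_p=\int_{t_1}^{t_p}\frac{C\,dt}{Q_i(t)} .$$

Counting the work done by time $t_p$ gives

$$C(t_p-t_1)=\sum_{p'<p}\min(v_p-v_{p'},S_{p'}).$$

So the map $(v_p)_{p\ge2}\mapsto(C(t_p-t_1))_{p\ge2}$ is triangular. Its diagonal entries are the numbers of jobs found by the arrivals $p\ge2$.

Let $*$ be the last job to leave. By reflection, the map

$$(v_*+S_*-v_p-S_p)_{p\ne*}\mapsto(C(d_*-d_p))_{p\ne*}$$

is also triangular. Its diagonal entries are the numbers of jobs left behind by the departures $p\neq *$.

The two determinants are equal, because each level is crossed upward and downward equally often. The two sets of $v$-coordinates are related by an affine map of determinant $\pm1$, and $d_*=t_1+\sum_pS_p/C$. Hence each block has determinant $\pm1$.

The map commutes with a common shift of all times, so it also preserves Lebesgue measure on time differences. Reflection and relabelling of the jobs preserve this measure and the joint law of the marks. Thus $R$ preserves $\mathfrak m$.

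*Step 4: A comparison system.* Consider the system with arrival rates $\psi_i$ in which jobs receive their stages in the order $m,\dots,1$. By memorylessness, regular stages $l$ end at a busy server $i$ with intensity $\beta_lC_{(i)}Q_{i,l}/Q_i$.

Let $\theta_l(e)$ be real numbers, all but finitely many of them zero. Define $Z$ by

$$\log Z=\sum_{\text{ends of regular stages}}\theta_l(e)-\int_0^\tau\sum_{i:\,Q_i>0}\sum_l\beta_lC_{(i)}\frac{Q_{i,l}}{Q_i}\Big(e^{\theta_l(\mathbf Q-\mathbf e_i,\,i)}-1\Big)dt .$$

Then $Z$ is the value at $\tau$ of a non-negative exponential local martingale started at one. Hence $\int f_\psi Z\,d\mathfrak m\le1$.

By Step 3, the ratio $(f_\psi Z)(R\omega)/f_\ell(\omega)$ has expectation at most one in the actual system. Jensen's inequality gives

$$\mathbb E\log Z(R\omega)\le\mathbb E\log\frac{f_\ell(\omega)}{f_\psi(R\omega)}.\tag{13}$$

Both logarithms are integrable. Indeed, $n$ and $\tau$ have finite means, and $\theta_l$, $\log\psi_i$ and $\ell_i\log\ell_i$ are bounded.

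*Step 5: Evaluation.* Let $\bar\tau=\mathbb E\tau+1/(N\lambda)$ be the mean length of a regeneration cycle. The end of a stage in $R\omega$ is the beginning of the same stage in $\omega$, at the same $e$. By Step 1 and the renewal-reward theorem, the left side of (13) equals

$$\bar\tau\sum_e\sum_lq_l\Big[r_{l-1}(e)\theta_l(e)-r_l(e)\big(e^{\theta_l(e)}-1\big)\Big].\tag{14}$$

The product in $f_\psi(R\omega)$ runs over the downward jumps of $\mathbf Q$ in $\omega$. The rates $\psi_i$ are balanced and $\Phi(\mathbf Q)$ returns to its initial value, so this product equals the product over the upward jumps. The right side of (13) is therefore

$$\mathbb E\Big[\sum_{p=1}^n\log\frac{\ell_{i_p}}{\psi_{i_p}}\big(\mathbf Q(t_p-)\big)+\int_0^\tau\big(\Psi(\mathbf Q)-N\lambda\big)dt\Big]+\log\frac{\Psi(\mathbf 0)}{N\lambda}.$$

The last term is at most $(\Psi(\mathbf 0)-N\lambda)/(N\lambda)$. This is the expected integral of $\Psi(\mathbf Q)-N\lambda$ over an idle period. By the renewal-reward theorem again, the right side of (13) is at most $\bar\tau$ times the right side of (4).

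Taking the supremum over $\theta$ in (14) and using (2), we obtain

$$\sum_e\sum_lq_lD\big(r_{l-1}(e)\|r_l(e)\big)\le\sum_{\mathbf n,i}\pi(\mathbf n)D\big(\ell_i(\mathbf n)\|\psi_i(\mathbf n)\big).$$

Now (3) and (12) give (4). ∎

### C. Proof of Lemma 2

Related Lyapunov functions of the residual sizes appear in [17] and [18].

Take $\mu=C_1=1$. Choose $\alpha\in(0,1/2]$ such that $\varepsilon:=1-\rho(1+\alpha)^2>0$, and put $\nu=1+2\alpha$. Below, $B$ denotes constants that do not depend on $N$ and may change from line to line.

Let $R_i(x)$ be the number of jobs at server $i$ whose residual size exceeds $x$. For $s>0$ put

$$F_s=\frac1N\sum_iQ_i^s,\qquad H_s=\frac1N\sum_i\Big[\int_0^\infty R_i(x)^{1+s}dx+\alpha Q_i^{1+s}\Big].$$

Service shifts $R_i$ to the left at speed $1/Q_i$, so it decreases $H_s$ at rate $F_s$. Departures only decrease $H_s$ further. A job of size $S$ that joins a server with $J$ jobs increases $H_s$ by at most

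$$(1+s)(J+1)^s(S+\alpha)/N .$$

Here $J=\min(Q_i,Q_{i'})$ for the sampled pair $i,i'$. In particular $J\le Q_i$ and $J^\nu\le Q_i^{1+\alpha}Q_{i'}^\alpha$. Given the state, it follows that

$$\mathbb E(J+1)^s\le1+F_s\quad(s\le1),\qquad\mathbb EJ^\nu\le2F_{1+\alpha}F_\alpha .$$

The drift of $H_\nu$ is therefore at most

$$-F_\nu+B(1+F_{1+\alpha}F_\alpha).$$

The drift of $H_\alpha^2$ is at most

$$2H_\alpha\big[-F_\alpha+(1-\varepsilon)(1+F_\alpha)\big]+B(1+F_{2\alpha})\ \le\ -2\varepsilon\alpha F_{1+\alpha}F_\alpha+B(1+H_\alpha),$$

where we used $H_\alpha\ge\alpha F_{1+\alpha}\ge\alpha F_{2\alpha}$. Hence, for a large constant $B'$, the drift of $H_\nu+B'H_\alpha^2$ is at most $-F_\nu+B(1+H_\alpha)$.

Start the system empty. All moments are then finite at finite times. Given the history of arrivals and stage completions, each residual size has mean at most $\sum_l1/\beta_l$, by memorylessness. Also, $\int R_i^{1+\alpha}dx$ is at most $Q_i^\alpha$ times the workload of server $i$. Therefore $\mathbb EH_\alpha\le B\,\mathbb EF_{1+\alpha}$.

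Since $1+\alpha<\nu$, the expected drift is at most $B-\frac12\mathbb EF_\nu$. The function $H_\nu+B'H_\alpha^2$ is non-negative and starts at zero, so

$$\frac1t\int_0^t\mathbb EF_\nu(s)\,ds\le2B\qquad\text{for all }t>0.\tag{15}$$

Fix $N$. By (15), there is an $L$ such that the time average of $\mathbb P(\sum_iQ_i\le L)$ is at least $1/2$. Given that at most $L$ jobs are present, the total workload is at most $t_0=2L\sum_l1/\beta_l$ with probability at least $1/2$. With probability $e^{-N\rho t_0}$ no job arrives in the next $t_0$ time units, and the system then empties.

The expected fraction of time spent empty thus has a positive lower limit. By the renewal-reward theorem, the busy period has finite mean. Finally, (15) and truncation give $\mathbb EQ_1^\nu=\mathbb EF_\nu\le2B$ in equilibrium. ∎

### D. Proof of Proposition 4

Fix $\kappa_1\in(\lambda/\lambda_\infty,1)$. Let the hazard rate be at least $\kappa\mu$, where $\kappa_1\le\kappa\le1$. Below, $B$ and $b$ denote positive constants that may change from line to line. They depend on the system parameters and on $\kappa_1$, but not on $\kappa$ or the size law.

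*Step 1: A priori bounds.* Write $S=\min(E,Y)$ with $E$ exponential of rate $\kappa_1\mu$. The completions due to $E$ can be generated by a Poisson clock of rate $\kappa_1\mu C_{(i)}$ at server $i$. Each ring removes a uniformly chosen job, if one is present.

Let $\bar{\mathbf Q}$ be the system with the same arrivals, sampled pairs, coins and clocks, but with no other departures. It has exponential sizes of rate $\kappa_1\mu$, and $\lambda<\kappa_1\lambda_\infty$. By the result quoted from [5], it is stable and its equilibrium tails converge to some $\bar{\mathbf P}$.

Departures preserve the order $\mathbf Q\le\bar{\mathbf Q}$. Arrivals preserve it too: if a job joins server $i$ in $\mathbf Q$ while $Q_i=\bar Q_i$, then it also joins $i$ in $\bar{\mathbf Q}$. Hence our system is stable, and every weak limit point satisfies $\mathbf u\le\bar{\mathbf P}$ almost surely. The exponential case gives $\mathbf P\le\bar{\mathbf P}$.

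Let $\bar u_k^{(j)}$ be the equilibrium tails of $\bar{\mathbf Q}$, and put $\bar v_k=\kappa_1\mu\sum_j\gamma_jC_j\bar u_k^{(j)}$. Counting level crossings gives

$$\mathbb E\bar v_{k+1}\le\lambda\,\mathbb E\bar u_k^2\le\frac{\lambda}{\kappa_1\lambda_\infty}\,\mathbb E\bar v_k .$$

The second inequality holds because $\lambda_\infty(\sum_j\gamma_j\xi_j)^2-\mu\sum_j\gamma_jC_j\xi_j$ is convex in $\xi\in[0,1]^M$ and is non-positive at the vertices. The occupancies thus have geometric tails, uniformly in $N$, and Proposition 2 applies. By Remark 2, it remains to prove that $\mathbf u=\mathbf P$ almost surely.

Relation (9) and its analogue for $\bar{\mathbf P}$ give $P_{k+1}\ge bP_k^2$ and $\bar P_{k+1}\le B\bar P_k^2$. Since $\bar P_k\to0$, we get

$$e^{-B2^k}\le P_k\le\bar P_k\le Be^{-b2^k}.\tag{16}$$

*Step 2: A weighted distance.* We use a weighted $\ell^1$ distance, as Mitzenmacher [3] did for identical servers. Put

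$$d_1=1,\qquad d_{k+1}=d_k\min\Big\{\frac32,\ \frac{\mu\min_jC_j}{4\lambda\bar P_k}\Big\},\qquad g_k=d_1+\dots+d_k .$$

Both $d_k$ and $g_k$ lie between $b(3/2)^k$ and $B(3/2)^k$. On the set $\{\mathbf u\le\bar{\mathbf P}\}$ define

$$V=\sum_j\sum_{k\ge1}\gamma_jg_k\big|u_k^{(j)}-P_k^{(j)}\big|,\qquad\sigma_k^{(j)}=\operatorname{sgn}\big(u_k^{(j)}-P_k^{(j)}\big),$$

with $\operatorname{sgn}0=0$. By (16), $V\le B$.

The field $\mathbf h$ is quadratic and vanishes at $\mathbf P$. Hence $\mathbf h(\mathbf u)=A(\mathbf u-\mathbf P)$, where $A$ is its Jacobian at $\hat{\mathbf u}=(\mathbf u+\mathbf P)/2$. The off-diagonal entries of $A$ are non-negative. Weight row $(j,k)$ by $\gamma_jg_k$. For $k\ge1$, the weighted sum of column $(j,k)$ is

$$\gamma_j\big(2\lambda\hat u_kd_{k+1}-\mu C_jd_k\big)\le-\tfrac12\gamma_j\mu C_jd_k\le-b\gamma_jg_k .$$

It follows that

$$\sum_j\sum_{k\ge0}g_{k+1}\sigma^{(j)}_{k+1}\big(a_k^{(j)}-c_k^{(j)}\big)\le-bV.\tag{17}$$

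*Step 3: An upper bound for $\mathbb EK$.* Apply (6) to the family $\lambda_k(\mathbf P)+\delta$, which is admissible by (F2), and let $\delta\to0$ using (2). Since $u_k-u_{k+1}\le\lambda_k(\mathbf u)/\lambda$, we get

$$\kappa\,\mathbb EK\le\frac1\lambda\,\mathbb E\sum_k\lambda_k(\mathbf u)\,D\big(\lambda_k(\mathbf u)\|\lambda_k(\mathbf P)\big).$$

For $s\ge0$ and $t>0$ we have

$$sD(s\|t)\le4(s-t)^2\big(1+\log^+(s/t)\big).$$

To see this, use $D(s\|t)\le(s-t)^2/t$ when $s\le2t$, and $D(s\|t)\le s\log(s/t)$ when $s>2t$.

By (16), the logarithm in the $k$th term is at most $B2^k$. Also $|\lambda_k(\mathbf u)-\lambda_k(\mathbf P)|\le B(2/3)^kV$. Since $\sum_k(8/9)^k<\infty$, we obtain

$$\mathbb EK\le B\,\mathbb EV^2.\tag{18}$$

*Step 4: A lower bound for $\mathbb EK$.* Let $\eta_k^{(j)}=\gamma_j^{-1}\partial U/\partial u_{k+1}^{(j)}$, with $U$ as in (F4). By (F2)–(F4), the family

$$\varphi_k^{(j)}=\mu C_je^{\eta_k^{(j)}}\,\frac{y_{k+1}^{(j)}+\delta}{y_k^{(j)}+\delta}$$

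is admissible. Insert it in (6) and let $\delta\to0$. We omit the indices on $a$, $c$ and $\eta$.

The terms with $y_k^{(j)}=0$ vanish. Every other term tends to $D(a\|ce^\eta)$. In such a term the fraction lies between $1$ and $y^{(j)}_{k+1}/y^{(j)}_k$. By convexity, the term is at most

$$D(a\|ce^\eta)+\gamma_jy_k^{(j)}D\big(\lambda_k(\mathbf u)\|\mu C_je^\eta\big).$$

This bound is summable and integrable, because $\eta$ is bounded, $\mathbb EK<\infty$, and

$$D(a\|ce^\eta)=D(a\|c)-a\eta+c(e^\eta-1).$$

Dominated convergence gives $\kappa\,\mathbb EK\le\mathbb E\sum_{j,k}D(a\|ce^\eta)$. Equivalently,

$$\mathbb E\sum_{j,k}\big[a\eta-c(e^\eta-1)\big]\le(1-\kappa)\,\mathbb EK.\tag{19}$$

Now take $0<\varepsilon\le1$ and

$$U=-\frac\varepsilon2\Big(\sum_j\sum_{k=1}^L\gamma_jg_k\sqrt{\big(u_k^{(j)}-P_k^{(j)}\big)^2+\zeta}\,\Big)^2 .$$

Let $\zeta\downarrow0$ with $L$ fixed, using bounded convergence. The resulting $\eta_k^{(j)}$ satisfy $|\eta_k^{(j)}|\le B(3/2)^k$ uniformly in $L$. By (16), $a_k^{(j)}$ and $c_k^{(j)}$ are at most $Be^{-b2^k}$. We may therefore let $L\to\infty$ by dominated convergence, and (19) holds for

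$$\eta_k^{(j)}=-\varepsilon V g_{k+1}\sigma_{k+1}^{(j)} .$$

Use $e^\eta-1\le\eta+\eta^2e^{|\eta|}$ together with (16) and (17). The sum in (19) is then at least $(b\varepsilon-B\varepsilon^2)V^2$. Fix $\varepsilon$ small and apply (18). We obtain

$$b\,\mathbb EV^2\le(1-\kappa)\,\mathbb EK\le B(1-\kappa)\,\mathbb EV^2 .$$

Choose $\kappa_0\in[\kappa_1,1)$ with $B(1-\kappa_0)<b$. For $\kappa\ge\kappa_0$ we get $\mathbb EV^2=0$, so $\mathbf u=\mathbf P$ almost surely. ∎
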